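\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cCb}{\overline{\mathcal C}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\Large A Short Proof of Consistency for Conformal Prediction Sets\\ with Interval Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
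When an outcome is known only to lie in an observed bracket, the oracle prediction set is the smallest finite union of intervals that attains a given conditional coverage under every censoring mechanism. Liu, de Paula and Tamer construct a conformal prediction set that is valid in finite samples and converges to this oracle uniformly in the covariates. We give a shorter proof of their theorem under the same assumptions. It rests on one deterministic inequality: if a set is close to the oracle in measure, then its conformity score lies, up to a small error, between zero and the oracle score. Zero is the quantile of the oracle score that calibration targets, so the weak law of large numbers shows that the conformal adjustment vanishes. The same proof applies to any uniformly consistent estimator with a bounded number of components, and consistency does not require sample splitting.
\end{abstract}

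\section{Introduction}

Outcomes are often recorded as ranges. A job advert quotes a salary band, and a survey respondent selects an income bracket. The analyst then sees covariates $X$ and an interval $[Y^L,Y^U]$ containing the outcome $Y$, and would like a set $C(X)$ that is as small as possible and covers $Y$ with probability at least $1-\alpha$.

\citet{LPT} solve this problem in two stages. They first estimate the minimum-volume, or oracle, set $C^*(x)$ by a union of intervals $\hat C(x)$. They then move every endpoint of $\hat C(x)$ outwards by a signed amount $\vartheta$, an empirical quantile of conformity scores from a calibration sample. Their main result is that the adjusted set has finite-sample coverage and remains consistent for $C^*$, with error measured by the volume of the symmetric difference. Coverage follows from the usual rank argument, and consistency of $\hat C$ takes a few lines. Most of the work goes into showing that $\vartheta\to0$.

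It helps to begin with a single interval. The score of $[y^L,y^U]$ against $[a,b]$ is $\max\{a-y^L,\,y^U-b\}$, which changes little when $a$ and $b$ do. The fitted scores $s_j$ are therefore close to the scores $s_j^*$ computed from the oracle. The latter are i.i.d.\ with $(1-\alpha)$-quantile zero, and $\vartheta\to0$ follows when this quantile is unique. For unions of intervals the first step fails. A narrow hole or a stray component has almost no volume, yet it can change a score by a large amount (Example~\ref{ex:scores}).

\citet{LPT} work instead with the distribution of the fitted score conditional on the training sample, and treat its two tails by different methods. For the upper tail they show that an enlargement of $\hat C$ contains the oracle. For the lower tail they build an auxiliary shrunken version of $\hat C$, estimate both its volume and its distance from the oracle, and apply their uniform identification assumption to it. A conditional Dvoretzky--Kiefer--Wolfowitz inequality then carries the two bounds over to the calibration sample.

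Our observation is that the direct comparison of scores can be repaired, because holes and stray components only pull a score \emph{towards zero}. If $\hat C$ and $C^*$ differ by volume less than $r$, and the components and gaps of $C^*$ are longer than $r$, then
\begin{equation}\label{eq:intro}
    \min\{s_j^*,0\}-r\;\le\;s_j\;\le\;\max\{s_j^*,0\}+r .
\end{equation}
The two sides are the same elementary fact, applied once to the sets and once to their complements. An error in the direction of zero is harmless when zero is the quantile we want. With \eqref{eq:intro}, the conditional score distribution, the auxiliary set and its two estimates, the second use of identification and the concentration inequality all drop out. Only averages of i.i.d.\ indicators that do not involve the estimator remain.

\subsection*{Literature review}

The procedure, the assumptions and the main theorem are due to \citet{LPT}, whose proof is the only one we know for unions of intervals. We keep several of their ingredients: the argument for consistency of $\hat C$, the bound on the volume change caused by moving endpoints, and the idea of setting aside covariate values at which the oracle has a short component. The upper bound in \eqref{eq:intro} restates their enlargement step in terms of scores. What we add is the matching lower bound, obtained from complements, and the resulting reduction to oracle scores. For background on interval data and partial identification, see \citet{MT} and \citet{Molinari}. Minimising volume under a relaxed empirical mass constraint was studied by \citet{SN}.

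Split conformal inference and its rank argument come from \citet{PPVG} and \citet{VGS}, and the signed score for one interval from \citet{RPC}. Comparing fitted and oracle scores outside a small exceptional set is the method of \citet{Lei} and \citet{SC}, who consider a single interval and an exactly observed outcome. Our counting step follows theirs. Those papers, like the general treatment in \citet[Section~5.4]{ABB}, rely on convergence of the fitted score to the oracle score, which consistency in volume does not provide. Scores based on signed distance and on dilation have been used for image segmentation by \citet{Davenport} and \citet{MF}.

\subsection*{Outline}

Section~\ref{sec:setup} fixes notation and defines the oracle. Section~\ref{sec:consistency} treats the first-stage estimator. Section~\ref{sec:conformal} states the score inequality and the main theorem, and Section~\ref{sec:conclusion} sums up. Appendix~\ref{app} contains all the proofs. They use no outside results beyond Markov's inequality and the weak law of large numbers.

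\section{Setup and definitions}\label{sec:setup}

Let $(X_i,Y_i,Y_i^L,Y_i^U)$, $i=1,\dots,n+1$, be i.i.d.\ copies of $(X,Y,Y^L,Y^U)$, where $X\in\cX\subseteq\R^d$ and $Y^L\le Y\le Y^U$ are real. Write $W=[Y^L,Y^U]$ for the bracket, which may be a single point. The data are $(X_i,W_i)$ for $i\le n$, and $Y_{n+1}$ is to be predicted from $X_{n+1}$. Fix $\alpha\in(0,1)$ and an integer $M\ge1$, and let $\mu$ be Lebesgue measure.

Let $\cC$ be the class of nonempty finite disjoint unions of intervals $[a,b]$ with $a<b$. Let $\cC_M$ be the subclass with at most $M$ components, and let $\cCb_M$ be defined like $\cC_M$ but with one-point components permitted. For a set $C$ with components $[a_m,b_m]$ and for $u\in\R$, put
\[
    P(C;x)=P(W\subseteq C\mid X=x),
    \qquad
    \cE(C,u)=\bigcup_m\,[a_m-u,\;b_m+u],
\]
where an interval with reversed endpoints is empty. Conditional probabilities refer to a fixed regular conditional distribution. We take the set-valued maps and suprema below to be measurable, as is implicit in \citet{LPT}.

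\begin{definition}[Oracle Prediction Set]\label{def:oracle}
An \emph{oracle prediction set} is a map $C^*$ such that, for each $x\in\cX$, the set $C^*(x)$ minimises $\mu(C)$ over $C\in\cC$ subject to $P(C;x)\ge1-\alpha$.
\end{definition}

We assume throughout that an oracle exists, and we fix one. Its constraint concerns the whole bracket. The next lemma, also from \citet{LPT}, shows that this is the same as covering $Y$ under the worst censoring mechanism. Let $\mathcal P_I$ be the identified set, consisting of the laws of $(X,Y')$ over all random variables $Y'$ with $Y'\in W$ almost surely, possibly on an enlarged probability space.

\begin{lemma}\label{lem:identified}
For $C\in\cC$ and $P_X$-almost every $x$, we have $\inf_{P'\in\mathcal P_I}P'(Y\in C\mid X=x)=P(C;x)$.
\end{lemma}

\section{Consistency}\label{sec:consistency}

Let $P_n(C;x)$ be an estimator of $P(C;x)$ from $n$ observations. Given a tolerance $\psi_n$, let $\hat C(x)$ solve
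\begin{equation}\label{eq:estimator}
    \min_{C\in\cCb_M}\mu(C)\quad\text{s.t.}\quad P_n(C;x)\ge1-\alpha-\psi_n,
\end{equation}
with $\hat C(x)=\R$ if no set is feasible. For regions $\cX_n\subseteq\cX$, define the two errors
\[
    e_n=\sup_{x\in\cX_n}\,\sup_{C\in\cCb_M}|P_n(C;x)-P(C;x)|,
    \qquad
    D_n=\sup_{x\in\cX_n}\mu\bigl(\hat C(x)\sd C^*(x)\bigr).
\]

\begin{assumption}[Identification]\label{as:identification}
$C^*(x)\in\cC_M$ for all $x\in\cX$. For each $\epsilon>0$ there is $\delta>0$ such that, for all $x\in\cX$ and $C\in\cCb_M$,
\[
    \mu(C)\le\mu(C^*(x))\ \text{ and }\ P(C;x)\ge1-\alpha-\delta
    \quad\Longrightarrow\quad
    \mu(C\sd C^*(x))\le\epsilon .
\]
\end{assumption}

In words, a set that is no larger than the oracle and is nearly valid must be near the oracle. This is the contrapositive of the separation condition in \citet{LPT}. They impose it for all finite unions of intervals, whereas we need it only on $\cCb_M$.

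\begin{assumption}[Approximate solution]\label{as:estimation}
The constants $\psi_n>0$ satisfy $\psi_n\to0$ and $\Prob(e_n>\psi_n)\to0$.
\end{assumption}

\begin{theorem}\label{thm:fit}
If Assumptions~\ref{as:identification} and~\ref{as:estimation} hold, then $D_n=o_p(1)$.
\end{theorem}

No continuity of the bracket distribution is required, so fixed brackets are covered. \citet{LPT} also show that, for a single interval, smoothness can take the place of the tolerance. The main theorem does not use this variant, but we include a short proof for completeness.

\begin{proposition}\label{prop:exact}
Let $M=1$ and $\psi_n=0$, let Assumption~\ref{as:identification} hold, and let $e_n=o_p(1)$. Suppose there are positive constants $\epsilon_0,c_1,c_2,\gamma_1,\gamma_2$ such that
\[
    P(\cE(C^*(x),u);x)\ge P(C^*(x);x)+c_1u^{\gamma_1},
    \qquad
    P(\cE(C,u);x)\le P(C;x)+c_2u^{\gamma_2}
\]
for all $u\in(0,\epsilon_0)$, $x\in\cX$ and $C\in\cCb_1$. Then $D_n=o_p(1)$.
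\end{proposition}

\section{Conformal inference with interval outcomes}\label{sec:conformal}

Divide $\{1,\dots,n\}$ into a training set $\cI_1$ and a calibration set $\cI_2$, of sizes $n_1$ and $n_2$, with $\alpha\ge1/(n_2+1)$. The split is independent of the data, so we may regard it as fixed. From now on $\hat C$ is fitted on $\cI_1$ and takes values in $\cCb_M\cup\{\R\}$. The conformity score of a bracket $w$ against a set $C$ is
\[
    s(w;C)=\inf\{u\in\R: w\subseteq\cE(C,u)\},
\]
where $\cE(\R,u)=\R$ for all $u\ge-\infty$ and $\cE(C,-\infty)=\varnothing$ for $C\neq\R$. Let $s_j=s(W_j;\hat C(X_j))$ and $k=\lceil(1-\alpha)(n_2+1)\rceil$, and let $\vartheta$ be the $k$th smallest of the $s_j$, $j\in\cI_2$. The conformal prediction set is
\[
    \tilde C(x)=\cE(\hat C(x),\vartheta).
\]

The score has a form that treats $C$ and its complement symmetrically. Let $d(y,B)=\inf_{z\in B}|y-z|$, with $d(y,\varnothing)=\infty$, and define the signed distance
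\[
    \sigma_C(y)=d(y,C)-d(y,C^c).
\]
At most one of the two terms is nonzero. For $u\ge0$, the set $\cE(C,u)$ consists of the points with $d(y,C)\le u$. For $u<0$ it consists of the points with $d(y,C^c)\ge|u|$, because $C^c$ adjoins every endpoint of $C$. In both cases $\cE(C,u)=\{y:\sigma_C(y)\le u\}$. Hence
\begin{equation}\label{eq:score}
    s(w;C)=\max_{y\in w}\sigma_C(y),
    \qquad\text{and}\qquad
    s(w;C)\le u\iff w\subseteq\cE(C,u).
\end{equation}

Sets that are close in measure need not have close scores, as the following example shows.

\begin{example}\label{ex:scores}
Let $A=[0,1]$ and $C=[0,\tfrac12-\epsilon]\cup[\tfrac12+\epsilon,1]\cup\{3\}$ with $0<\epsilon<\tfrac14$, so that $\mu(C\sd A)=2\epsilon$. Replacing $A$ by $C$ moves the score of the bracket $[\tfrac14,\tfrac34]$ from $-\tfrac14$ to $\epsilon$, and the score of $\{3\}$ from $2$ to $0$. Neither change vanishes with $\epsilon$. Both scores, however, end up near zero.
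\end{example}

The next lemma says that every large change is a move towards zero. For $A\in\cC$, let $\ell(A)>0$ be the smallest distance between two distinct endpoints of $A$. Every component of $A$, and every component of $A^c$, has length at least $\ell(A)$.

\begin{lemma}[Score comparison]\label{lem:comparison}
Let $A\in\cC$ and $C\in\cCb_M$ satisfy $\mu(C\sd A)<r<\ell(A)$. Then, for every bracket $w$,
\[
    \min\{s(w;A),0\}-r\;\le\;s(w;C)\;\le\;\max\{s(w;A),0\}+r .
\]
\end{lemma}

We can now state the main theorem. It combines the marginal validity theorem and the conformal consistency theorem of \citet[Section~4]{LPT}. Let $F_*$ be the distribution function of the oracle score $s(W;C^*(X))$.

\begin{theorem}\label{thm:main}
The conformal prediction set has the following properties.
\begin{enumerate}
\item For every distribution of the data, $\Prob\bigl(Y_{n+1}\in\tilde C(X_{n+1})\bigr)\ge1-\alpha$.
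\item Let Assumptions~\ref{as:identification} and~\ref{as:estimation} hold, with non-random regions satisfying $P(X\in\cX_{n_1})\to1$. Assume there is $\eta_0>0$ with
\begin{equation}\label{eq:crossing}
    F_*(t)>1-\alpha\qquad\text{for all }t\in(0,\eta_0).
\end{equation}
Then, as $n_1,n_2\to\infty$ at any relative rate,
\[
    \sup_{x\in\cX_{n_1}}\mu\bigl(\tilde C(x)\sd C^*(x)\bigr)=o_p(1).
\]
\end{enumerate}
\end{theorem}

The proof gives somewhat more than the statement. First, Assumptions~\ref{as:identification} and~\ref{as:estimation} enter only through $D_{n_1}=o_p(1)$. They can therefore be dropped for any estimator with values in $\cCb_M\cup\{\R\}$ that has this property, such as the one in Proposition~\ref{prop:exact}. Second, part~2 never uses independence between $\hat C$ and the calibration sample, so it also holds when $\cI_1=\cI_2$. The split is needed only for part~1. Finally, Remark~\ref{rem:gap} bounds the error when \eqref{eq:crossing} fails.

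\section{Conclusion}\label{sec:conclusion}

Consistency in volume does not make the fitted conformity scores converge, but it does confine them, up to a vanishing error, between zero and the oracle scores. This is enough to send the conformal adjustment to zero. The analysis of calibration thus separates from that of estimation, and a new first-stage estimator with a bounded number of components needs only its own proof of uniform consistency.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{ABB}
Angelopoulos, A.~N., Barber, R.~F., and Bates, S. (2024).
Theoretical foundations of conformal prediction. arXiv:2411.11824.

\bibitem[Davenport(2024)]{Davenport}
Davenport, S. (2024).
Conformal confidence sets for biomedical image segmentation. arXiv:2410.03406.

\bibitem[Lei et~al.(2018)]{Lei}
Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.~J., and Wasserman, L. (2018).
Distribution-free predictive inference for regression.
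\emph{Journal of the American Statistical Association}, 113(523):1094--1111.

\bibitem[Liu et~al.(2026)]{LPT}
Liu, W., de~Paula, \'A., and Tamer, E. (2026).
Prediction sets and conformal inference with interval outcomes.
arXiv:2501.10117, version dated 13 November 2026 (first posted January 2025).

\bibitem[Manski and Tamer(2002)]{MT}
Manski, C.~F. and Tamer, E. (2002).
Inference on regressions with interval data on a regressor or outcome.
\emph{Econometrica}, 70(2):519--546.

\bibitem[Molinari(2020)]{Molinari}
Molinari, F. (2020).
Microeconometrics with partial identification.
In \emph{Handbook of Econometrics}, volume 7A, pages 355--486. Elsevier.

\bibitem[Mossina and Friedrich(2025)]{MF}
Mossina, L. and Friedrich, C. (2025).
Conformal prediction for image segmentation using morphological prediction sets. arXiv:2503.05618.

\bibitem[Papadopoulos et~al.(2002)]{PPVG}
Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002).
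Inductive confidence machines for regression.
In \emph{European Conference on Machine Learning}, pages 345--356. Springer.

\bibitem[Romano et~al.(2019)]{RPC}
Romano, Y., Patterson, E., and Cand\`es, E.~J. (2019).
Conformalized quantile regression.
In \emph{Advances in Neural Information Processing Systems}, volume 32.

\bibitem[Scott and Nowak(2006)]{SN}
Scott, C.~D. and Nowak, R.~D. (2006).
Learning minimum volume sets.
\emph{Journal of Machine Learning Research}, 7:665--704.

\bibitem[Sesia and Cand\`es(2020)]{SC}
Sesia, M. and Cand\`es, E.~J. (2020).
A comparison of some conformal quantile regression methods.
\emph{Stat}, 9(1):e261.

\bibitem[Vovk et~al.(2005)]{VGS}
Vovk, V., Gammerman, A., and Shafer, G. (2005).
\emph{Algorithmic Learning in a Random World}. Springer.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:identified}]
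If $Y'\in W$ and $W\subseteq C$, then $Y'\in C$, so the infimum is at least $P(C;x)$. To attain it, enumerate the rationals and let $Y'$ be the first one in $W\setminus C$, with $Y'=Y^L$ if there is none. This is a measurable choice of a point of $W$. Suppose $W\not\subseteq C$. Since $C$ is closed, either $W\setminus C$ contains a rational or $W$ is a single point outside $C$. In both cases $Y'\notin C$. Thus $Y'\in C$ exactly when $W\subseteq C$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:consistency}}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Given $\epsilon>0$, take $\delta$ from Assumption~\ref{as:identification}. With probability tending to one, $e_n\le\psi_n\le\delta/2$. On this event $C^*(x)$ is feasible in \eqref{eq:estimator} for every $x\in\cX_n$, so
\[
    \mu(\hat C(x))\le\mu(C^*(x))
    \quad\text{and}\quad
    P(\hat C(x);x)\ge1-\alpha-\psi_n-e_n\ge1-\alpha-\delta .
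\]
Assumption~\ref{as:identification} now gives $D_n\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Take $\epsilon$ and $\delta$ as above, and choose $0<u<\min\{\epsilon,\epsilon_0\}$ with $c_1u^{\gamma_1}+c_2u^{\gamma_2}\le\delta$. With probability tending to one, $e_n\le c_1u^{\gamma_1}$. On this event $\cE(C^*(x),u)$ is feasible for every $x\in\cX_n$, so $\mu(\hat C(x))\le\mu(C^*(x))+2u$. Let $B$ be the closed interval with the same midpoint as $\hat C(x)$ and with length $\min\{\mu(\hat C(x)),\mu(C^*(x))\}$. Then $B\subseteq\hat C(x)\subseteq\cE(B,u)$, and so
\[
    P(B;x)\ge P(\hat C(x);x)-c_2u^{\gamma_2}\ge1-\alpha-e_n-c_2u^{\gamma_2}\ge1-\alpha-\delta .
\]
Assumption~\ref{as:identification} gives $\mu(B\sd C^*(x))\le\epsilon$. Hence $D_n\le\epsilon+2u<3\epsilon$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:conformal}}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
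Each point of $A$ lies in an interval of length $r$ contained in $A$. This interval meets $C$, since $\mu(A\setminus C)<r$. Hence $d(y,C)\le d(y,A)+r$ for all $y$. The same argument for the complements gives $d(y,C^c)\le d(y,A^c)+r$. Therefore
\[
    \min\{\sigma_A(y),0\}-r=-d(y,A^c)-r\;\le\;\sigma_C(y)\;\le\;d(y,A)+r=\max\{\sigma_A(y),0\}+r .
\]
Take the maximum over $y\in w$ and use \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The $n_2+1$ scores $s_j$, $j\in\cI_2\cup\{n+1\}$, are exchangeable. At least $k$ of them have fewer than $k$ scores strictly below them. By symmetry, $s_{n+1}$ is such a score with probability at least $k/(n_2+1)\ge1-\alpha$. In that case $s_{n+1}\le\vartheta$, and \eqref{eq:score} gives $Y_{n+1}\in W_{n+1}\subseteq\tilde C(X_{n+1})$.

\medskip
\emph{Part 2.} Calibration moves at most $2M$ endpoints, each by $|\vartheta|$, so
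\begin{equation}\label{eq:reduction}
    \sup_{x\in\cX_{n_1}}\mu\bigl(\tilde C(x)\sd C^*(x)\bigr)\le D_{n_1}+2M|\vartheta| .
\end{equation}
By Theorem~\ref{thm:fit}, $D_{n_1}=o_p(1)$. It remains to show that $\Prob(|\vartheta|\le2t)\to1$ for each fixed $t\in(0,\eta_0)$.

We first note that
\begin{equation}\label{eq:quantile}
    F_*(-t)<1-\alpha<F_*(t).
\end{equation}
The right inequality is \eqref{eq:crossing}. For the left one, take $0<u<\min\{t,\ell(C^*(x))/2\}$. The set $\cE(C^*(x),-u)$ belongs to $\cC$ and has smaller volume than the oracle, so it violates the constraint in Definition~\ref{def:oracle}. It contains $\cE(C^*(x),-t)$, whence $P(\cE(C^*(x),-t);x)<1-\alpha$. Now integrate over $x$ and use \eqref{eq:score}.

Since $D_{n_1}=o_p(1)$, there are positive constants $r=r_{n_1}\to0$ with $\Prob(D_{n_1}<r)\to1$. Call $j\in\cI_2$ \emph{exceptional} if $X_j\notin\cX_{n_1}$ or $\ell(C^*(X_j))\le r$, and let $\pi$ be the fraction of exceptional indices. Its mean tends to zero, because $P(X\in\cX_{n_1})\to1$ and $\ell(C^*(X))>0$. By Markov's inequality, $\pi=o_p(1)$.

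Let $s_j^*=s(W_j;C^*(X_j))$, and let $\hat F$ and $\hat F_*$ be the empirical distribution functions of the $s_j$ and the $s_j^*$ over $j\in\cI_2$. With probability tending to one, $D_{n_1}<r\le t$. On this event Lemma~\ref{lem:comparison} shows, for every $j$ that is not exceptional,
\[
    s_j\le-2t\ \Longrightarrow\ s_j^*\le-t,
    \qquad\qquad
    s_j^*\le t\ \Longrightarrow\ s_j\le2t .
\]
Counting indices gives
\[
    \hat F(-2t)\le\hat F_*(-t)+\pi,
    \qquad\qquad
    \hat F(2t)\ge\hat F_*(t)-\pi .
\]
The $s_j^*$ are i.i.d., so by the weak law of large numbers the right-hand sides converge in probability to $F_*(-t)$ and $F_*(t)$. Since $k/n_2\to1-\alpha$, \eqref{eq:quantile} yields $\hat F(-2t)<k/n_2\le\hat F(2t)$ with probability tending to one. These two inequalities say that $-2t<\vartheta\le2t$.
\end{proof}

\begin{remark}\label{rem:gap}
Suppose that \eqref{eq:crossing} is dropped, and let $t_*=\inf\{t\ge0:F_*(t)>1-\alpha\}$, which is finite. For any $t>0$ we have $F_*(t_*+t)>1-\alpha$. In the last paragraph of the proof, replace the second implication by $s_j^*\le t_*+t\Rightarrow s_j\le t_*+2t$. Then $\Prob(-2t<\vartheta\le t_*+2t)\to1$, and by \eqref{eq:reduction} the uniform error of $\tilde C$ is at most $2Mt_*+o_p(1)$. This proves the bound stated in a remark in Appendix~A of \citet{LPT}.
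\end{remark}

\end{document}
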